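# Streaming Semidefinite Programs: $\widetilde O(\sqrt n)$ Passes, Subquadratic Space for $m\le n^{1-\delta}$, and a Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to solve a semidefinite program (SDP) to high accuracy when its $m$ constraint matrices, each of size $n\times n$, arrive in a stream. Song, Ye and Zhang use $O(\sqrt n\log(n/\epsilon))$ passes and $\widetilde O(m^2+n^2)$ space, and suggest that the $n^2$ term cannot be avoided. We show that it can. For feasible, bounded, integer instances with $m\le n$, we give a randomized algorithm with $\widetilde O(\sqrt n)$ passes and
$$\widetilde O\big(\min\{m\,n^{3/2},\ m^{1/3}n^{5/3}\}\big)$$
bits of memory. This is subquadratic whenever $m\le n^{1-\delta}$ for a constant $\delta>0$. Here $\widetilde O$ hides factors polynomial in the bit length and in $\log(1/\epsilon)$, and the running time is not polynomial. The main ingredient is a sketch of the log-barrier itself, which stays valid for polynomially many Newton steps.

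We also prove that, for $3\le m\le\binom n2$ and inverse-polynomial accuracy, $p$ passes and $s$ bits must satisfy $ps=\Omega((m^2+n^2)/\log n)$. So for $3\le m\le\mathrm{polylog}(n)$, the optimal space at $\widetilde\Theta(\sqrt n)$ passes is $\widetilde\Theta(n^{3/2})$.

## 1 Introduction

Semidefinite programming is a basic tool in optimization and approximation algorithms. Most work on high-accuracy solvers concerns running time [JKL+20, HJS+22, SZ26]. We are concerned with memory, measured in bits, so we state the problem with integer data.

**Definition 1.1 (SDP instance).** The input consists of symmetric matrices $C,A_1,\dots,A_m\in\mathbb Z^{n\times n}$ and a vector $b\in\mathbb Z^m$. Let
$$\mathrm{OPT}=\max\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \ \forall i\in[m],\ X\succeq0\}.$$
We assume that the program is feasible, and that every feasible $X$ has $\|X\|\le R$ for a known integer $R$. For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a matrix $\widehat X\succeq0$ with
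$$\langle C,\widehat X\rangle\ge \mathrm{OPT}-\epsilon,\qquad |\langle A_i,\widehat X\rangle-b_i|\le\epsilon\quad\forall i\in[m].$$
We let $2^\ell$ be a known bound on $m,n,R,1/\epsilon$ and the absolute values of all entries. The notation $\widetilde O$ hides factors polynomial in $\ell$.

In each pass the matrices arrive one after another, entry by entry. Our algorithms are charged for all of their working memory. They *solve* the instance by ending with a matrix $Y$ in memory such that $YY^\top$ is an $\epsilon$-solution. Time is unrestricted.

The closest earlier work is by Song, Ye and Zhang [SYZ23]. They sketch the Hessian of the log-barrier and obtain an interior point method (IPM) with $O(\sqrt n\log(n/\epsilon))$ passes and $\widetilde O(m^2+n^2)$ space. For $m\ll n$ they regard this space as nearly optimal, because a single slack matrix already has $n^2$ entries. For $m\gg n$ they ask whether $\widetilde O(m+n^2)$ space is possible.

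Smaller memory is known in neighboring settings. First-order SDP solvers avoid dense matrices, but their iteration bounds are polynomial in $1/\epsilon$ [YTF+21]. Liu, Nguyen and Yang [LNY25] solve linear systems, linear programs and eigenproblems in near-linear space, with a quadratic number of passes for each linear system. Minimum-cost flow takes $\widetilde O(\sqrt n)$ passes and $\widetilde O(n^{3/2})$ space [BSW26]. This leaves the following question.

> *With $\widetilde O(\sqrt n)$ passes, must a high-accuracy SDP solver have room for even one $n\times n$ matrix?*

The answer is no whenever $m$ is polynomially smaller than $n$.

### 1.1 Our Results

**Theorem 1.2 (Main result, informal version of Theorem 3.1).** *For $m\le n$, an instance of Definition 1.1 can be solved with probability $1-1/n$ in $\widetilde O(\sqrt n)$ passes and $\widetilde O(\min\{mn^{3/2},m^{1/3}n^{5/3}\})$ bits.*

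The next theorem limits any further improvement.

**Theorem 1.3 (Lower bound, informal version of Theorem 4.1).** *For $3\le m\le\binom n2$, a randomized solver with $p$ passes and $s$ bits has $ps=\Omega((m^2+n^2)/\log n)$. This holds already for $\epsilon=n^{-6}$ and $\ell=O(\log n)$.*

For $\widetilde O(\sqrt n)$ passes and $\ell=O(\log n)$, the space bounds are as follows, up to logarithmic factors.

| Number of constraints | [SYZ23] | Theorem 1.2 | Lower bound |
|---|---|---|---|
| $3\le m\le\mathrm{polylog}(n)$ | $n^2$ | $n^{3/2}$ | $n^{3/2}$ |
| $m=n^{1/4}$ | $n^2$ | $n^{7/4}$ | $n^{3/2}$ |
| $m=n^{1-\delta}$, $0<\delta\le 3/4$ | $n^2$ | $n^{2-\delta/3}$ | $n^{3/2}$ |

Our tools also address the question of [SYZ23] about many constraints.

**Theorem 1.4.** *For every $s\ge m+n^2$, an instance of Definition 1.1 can be solved with probability $1-1/n$ in $\widetilde O(s)$ bits and $\widetilde O(\sqrt n\,(1+m^2/s))$ passes.*

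Thus $\widetilde O(m+n^2)$ space is achievable with polynomially many passes. By Theorem 1.3, it is not achievable with $\widetilde O(\sqrt n)$ passes when $n^{5/4+\delta}\le m\le\binom n2$.

### 1.2 Technique Overview

**Inverting a matrix that is not stored.** One pass multiplies the slack matrix $S=\sum_iy_iA_i-C$ by a batch of vectors. With $\widetilde O(nw)$ bits, we can also apply $S^{-1}$ or $S^{-1/2}$ to $w$ vectors, at a cost of $\widetilde O(n/w)$ passes.

This subroutine is a block form of Dixon's lifting [Dix82]. It builds on Kelner's use of lifting for approximate solutions [Kel26], with the matrix perturbed to be the identity modulo the base. It keeps only leading digits, as in [LNY25]. Blocks were combined with lifting in [EGG+06].

The subroutine alone does not give Theorem 1.2. The log-barrier IPM calls it $\sqrt n$ times, so any saving in space exceeds the pass budget. A cutting plane method calls it $\widetilde O(m)$ times. That gives the bound $mn^{3/2}$, which saves nothing once $m\ge\sqrt n$.

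**Sketching the barrier.** Our main step is to make a few batches of solves pay for many Newton steps. We allow the barrier objective to be $E\gg1$ above its minimum. The central path can then be followed in $\widetilde O(\sqrt{n/E})$ rounds, provided each round removes a constant fraction of this gap.

At this distance the Hessian is a poor model, since some eigenvalues of the slack may have to change by huge factors. However, only $O(E)$ of them do. We find a subspace of dimension $\widetilde O(mE)$ that absorbs these changes without knowing the optimal step. On the subspace we keep the log-determinant exactly. Off the subspace, a linear function and a quadratic error bound suffice.

The construction uses the randomized range finder [HMT11], the tensor sketch of [SYZ23], and deflated trace estimation as in Hutch++ [MMMW21].

The resulting model is a smaller barrier problem. Its slack matrix fits in memory, and its gap is $O(E)$, so $\widetilde O(\sqrt E)$ passes minimize it. The total number of passes is
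$$\widetilde O\Big(\sqrt{n/E}\cdot\Big(\frac n{mE}+\sqrt E\Big)\Big),$$
and the space is $\widetilde O(mnE)$. We take $E\approx(n/m)^{2/3}$.

**The lower bound.** Two players hold random unitary matrices $U$ and $V$. Three constraints force an SDP to reveal an entry of $(I-rUV)^{-1}$. This entry has inverse-polynomial correlation with a coefficient of the characteristic polynomial of $UV$. A discrepancy argument shows that short protocols have exponentially small correlation with that coefficient. Earlier quadratic bounds for related problems include one-pass bounds over the reals [DKS19] and communication bounds over finite fields [SW12].

### 1.3 Open Problems

**Dependence on $m$.** Our bounds do not match when $m$ is polynomial in $n$. If a barrier such as that of [SZ26] could be followed in small space with $\widetilde O(\sqrt m)$ batches of solves, the space would drop to $\widetilde O(\sqrt m\,n^{3/2})$. We have not shown this.

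**Running time.** Our algorithms use exhaustive search between passes, most importantly in Lemma 3.8. Can the same space bounds be reached in polynomial time?

**Many constraints.** For $n\ll m\le n^{5/4}$, do $\widetilde O(n^2)$ bits and $\widetilde O(\sqrt n)$ passes suffice?

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let
$$A(y)=\sum_iy_iA_i,\qquad \mathcal A(X)=(\langle A_i,X\rangle)_{i\in[m]},\qquad S(y)=A(y)-C.$$
For stored $h,u,v$, one pass computes $A(h)v$, $Cv$ and $(u^\top A_iv)_{i\in[m]}$. Many such quantities, or sums of them, can share a pass.

For $t>-1$ let $\omega(t)=t-\ln(1+t)$. Then $\omega(t)\ge\frac14\min\{t^2,|t|\}$, and $\omega(t)\le t^2$ for $t\ge-\frac12$.

### 2.1 Normalization and Precision

In Section 3 we assume that
$$A_1=I,\qquad b_1=\tau>0,\qquad \operatorname{tr}A_i=0\quad(i\ge2).\tag{1}$$
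To arrange this, pad all matrices with a zero row and column, and add the constraint $\operatorname{tr}X=\tau:=nR$. The optimum is unchanged. Then, with $n$ the new dimension, replace every other pair $(A_i,b_i)$ by $(nA_i-\operatorname{tr}(A_i)I,\ nb_i-\operatorname{tr}(A_i)\tau)$. This can be done while streaming. It increases $m$ and $n$ by one, and requires shrinking $\epsilon$ by a factor $2^{O(\ell)}$.

A quantity is *moderate* if its norm is $2^{O(\ell)}$. An error or failure probability is *negligible* if it can be made $2^{-K\ell}$ for any constant $K$. "With high probability" means with negligible failure probability.

Unless stated otherwise, stored numbers, including Gaussian samples, are rounded to $O(\ell)$ bits. The matrices we invert have moderate inverses, so rounding errors are negligible.

Orthonormalization needs a separate convention. Every subspace is *defined* as the span of stored, already rounded vectors. Its Gram–Schmidt vectors are ratios of integer determinants, which can be evaluated in polylogarithmic workspace [Ber84]. Hence an orthonormal basis is available to negligible error regardless of conditioning.

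### 2.2 Known Tools

**Lemma 2.1 (TensorSRHT [AKK+20]; see [SYZ23, Lemma 2.3]).** *There is a random family of $\widetilde O(m)$ pairs of moderate vectors $(u_k,v_k)$ in $\mathbb R^n$, described by $\widetilde O(m+n)$ bits, with the following property. For any fixed space of $n\times n$ matrices of dimension at most $m$, with high probability every $M$ in the space satisfies $\sum_k(u_k^\top Mv_k)^2=(1\pm0.001)\|M\|_F^2$.*

The next lemma is standard for self-concordant functions [NN94].

**Lemma 2.2 (Newton steps).** *Let $\Phi$ be a strongly convex quadratic minus the log-determinant of an affine symmetric matrix function. Let $H=\nabla^2\Phi(h)$, and suppose the decrement $\|\nabla\Phi(h)\|_{H^{-1}}$ is at most $1/10$. Then:*

- *the Hessian at the minimizer lies between $H/2$ and $2H$, and the same comparison holds for the matrix inside the determinant;*
- *$\Phi(h)-\min\Phi$ is at most the squared decrement;*
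- *if $0.99H\preceq\widetilde H\preceq1.01H$, the step $h\mapsto h-\widetilde H^{-1}\nabla\Phi(h)$ divides the decrement by at least $3$.*

**Lemma 2.3 (Probabilistic facts).**

1. *[HMT11, Proposition 10.1] A $k\times t$ standard Gaussian matrix $G$ with $t\ge k+2$ has $\mathbb E\|G^+\|_F^2=k/(t-k-1)$.*
2. *[Tro12] For a fixed symmetric $H$ and independent random symmetric $X_k$,*
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_kX_k\Big)\le\operatorname{tr}\exp\Big(H+\sum_k\log\mathbb Ee^{X_k}\Big).$$
3. *(Hypercontractivity and Hanson–Wright.) For symmetric $B$ and standard Gaussian $g$, let $\xi=g^\top Bg-\operatorname{tr}B$. Then $\mathbb E\xi^2=2\|B\|_F^2$ and $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$. With high probability, the average of $t\ge\ell$ independent copies has absolute value $O(\|B\|_F\sqrt{\ell/t})$.*
4. *[HW87] Fix a constant $c>0$ and a distribution on $\mathbb R^d$. With high probability, $O(d+\ell)$ independent samples meet every halfspace of probability at least $c$.*

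## 3 Our Algorithm and Analysis

For $\eta>0$ define
$$F_\eta(y)=\eta\Big(b^\top y+\frac\mu2\|y\|^2\Big)-\log\det S(y),\qquad \operatorname{gap}_\eta(y)=F_\eta(y)-\min F_\eta .$$
The function is $+\infty$ unless $S(y)\succ0$. We start at $y^0=\Lambda e_1$ and $\eta_0=n/(\mu\Lambda^2)$. The parameters $1/\mu$, $\Lambda$ and $1/\zeta$ are sufficiently large moderate powers of two, chosen in that order.

A point $y$ is *admissible* if it is moderate, lies on a fixed, sufficiently fine dyadic grid of spacing $2^{-O(\ell)}$, and has $S(y)\succeq\zeta I/2$.

> **Algorithm 1.** Streaming SDP in subquadratic space.
>
> 1. Set $E\gets\lfloor(n/m)^{2/3}\rfloor$, $y\gets y^0$, $\eta\gets\eta_0$.
> 2. While $\eta<4n/\epsilon$:
>    - set $\eta\gets(1+\frac14\sqrt{E/n})\,\eta$;
>    - call Refine $O(1)$ times, lowering the gap bound from $2E$ to $E$.
> 3. Call Refine $O(\log n)$ times, lowering the gap bound to $10^{-4}$.
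> 4. Recover a primal solution (Lemma 3.3).
>
> **Refine**, given a bound $\Delta$ on the gap:
>
> 1. Sketch the barrier at $y$ (Lemma 3.4).
> 2. Find a near-minimizer $\widehat h$ of the model (4) (Lemma 3.6).
> 3. Set $y\gets(1-\zeta)(y+\widehat h/7)+\zeta y^0$, rounded to the grid.

### 3.1 Main Result

**Theorem 3.1 (Main result, formal version of Theorem 1.2).** *Consider an instance of Definition 1.1 with $m\le n$. There is a randomized streaming algorithm that uses $\sqrt n\cdot\mathrm{poly}(\ell)$ passes and*
$$\min\{mn^{3/2},\,m^{1/3}n^{5/3}\}\cdot\mathrm{poly}(\ell)$$
*bits. With probability at least $1-1/n$, it ends holding a matrix $Y$ with $\widetilde O(m)$ columns such that $YY^\top$ is an $\epsilon$-solution.*

*Proof.* If $m\le n^{1/4}$, the first term is the minimum, and we use Lemma 3.10 with $k=\lfloor\sqrt n/m\rfloor$. Otherwise we run Algorithm 1. Note that $1\le E\le n/m$.

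**Proof of Space.** Between calls we keep only $y$, $\eta$ and counters. Refine uses $\widetilde O(mnE)=\widetilde O(m^{1/3}n^{5/3})$ bits by Lemma 3.7. The final step fits in the same space by Lemma 3.3.

**Proof of Passes.** There are $O(\ell\sqrt{n/E})$ calls to Refine. Each takes $\widetilde O(n/(mE)+\sqrt E)=\widetilde O(\sqrt E)$ passes, and so does the final step.

**Proof of Correctness.** By Lemma 3.2, the initial gap is at most $1$, and each increase of $\eta$ turns a gap of at most $E$ into a gap of at most $2E$. By Lemma 3.7, Refine shrinks the bound by a constant factor and preserves admissibility. Lemma 3.3 then gives an $\epsilon$-solution. A union bound covers the negligible failure probabilities. ∎

### 3.2 Following the Path with a Large Gap

Fix $\eta$ and $y$. Let $y^*$ minimize $F_\eta$, and put
$$\theta=\eta\mu,\qquad S=S(y),\qquad h^*=y^*-y,\qquad M(h)=S^{-1/2}A(h)S^{-1/2}.$$
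Expanding $F_\eta$ around $y^*$, where its gradient vanishes, gives
$$\operatorname{gap}_\eta(y)=\frac\theta2\|h^*\|^2+\operatorname{tr}\omega\big((I+M(h^*))^{-1}-I\big).\tag{2}$$
Throughout the algorithm, $\theta$ and $1/\theta$ are moderate. By strong convexity, so are $y^*$, $\operatorname{gap}_\eta(y^0)$, and every point with gap $O(n)$.

**Lemma 3.2.** *We have $\operatorname{gap}_{\eta_0}(y^0)\le1$. If $\operatorname{gap}_\eta(y)\le E\le n$ and $0\le\gamma\le\frac14\sqrt{E/n}$, then $\operatorname{gap}_{(1+\gamma)\eta}(y)\le2E$.*

*Proof.* We have $S(y^0)^{-1}=I/\Lambda+O(\|C\|/\Lambda^2)$. By (1), $\mathcal A(I/\Lambda)=(n/\Lambda)e_1=\eta_0\mu y^0$. Hence $\|\nabla F_{\eta_0}(y^0)\|\le2^{O(\ell)}/\Lambda^2$, with a numerator independent of $\Lambda$. The strong convexity parameter is $n/\Lambda^2$, so the gap is at most $2^{O(\ell)}/\Lambda^2\le1$.

For the second claim write $F_{t\eta}=t\psi+\phi$, where $\phi=-\log\det S$. Let $G(t)=\operatorname{gap}_{t\eta}(y)\ge0$. At the minimizer of $F_{t\eta}$ we have $t\nabla\psi=-\nabla\phi$. Evaluating there,
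$$G''(t)=\nabla\psi^\top(t\nabla^2\psi+\nabla^2\phi)^{-1}\nabla\psi\le n/t^2,$$
because $(\operatorname{tr}M)^2\le n\|M\|_F^2$ for every $M$.

With $u=\frac12\sqrt{E/n}\le\frac12$, this gives $0\le G(1-u)\le E-uG'(1)+2nu^2$. So $G'(1)\le3\sqrt{En}$, and
$$G(1+\gamma)\le E+3\gamma\sqrt{En}+n\gamma^2/2\le2E.\qquad∎$$

**Lemma 3.3 (Primal recovery).** *Suppose that $1\le E\le n/m$, $\eta\ge4n/\epsilon$, and $y$ is admissible with gap at most $10^{-4}$. With high probability, we can find an $\epsilon$-solution $YY^\top$ with $\widetilde O(m)$ columns in $\widetilde O(n/(mE))$ passes and $\widetilde O(mnE)$ bits.*

*Proof.* Let $X^*=S(y^*)^{-1}/\eta$. Stationarity gives $\mathcal A(X^*)=b+\mu y^*$. By weak duality,
$$\langle C,X^*\rangle=b^\top y^*+\mu\|y^*\|^2-n/\eta\ \ge\ \mathrm{OPT}+\mu\|y^*\|^2-\epsilon/4.$$
Also $\langle C,X^*\rangle\le\|C\|(\tau+\mu\|y^*\|)$ and $\mathrm{OPT}\ge-\|C\|\tau$. So $u=\sqrt\mu\|y^*\|$ satisfies $u^2\le2\|C\|\tau+1+\|C\|u$, which bounds $u$ independently of $\mu$. For small $\mu$ we get $\mu\|y^*\|\le\epsilon/2$. Thus $X^*$ is an $(\epsilon/2)$-solution.

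Write $\eta S^{1/2}X^*S^{1/2}=I+\Xi$. By (2), $\|\Xi\|_F\le0.02$. Let $x=(\eta S)^{-1/2}g$ for a standard Gaussian $g$. For any symmetric $B\neq0$, put $\bar B=S^{-1/2}BS^{-1/2}$. Then
$$\eta\langle B,xx^\top-X^*\rangle=\xi-\langle\bar B,\Xi\rangle,\qquad \xi=g^\top\bar Bg-\operatorname{tr}\bar B.$$
Let $\sigma=\sqrt2\|\bar B\|_F$. Lemma 2.3(3) and Hölder's inequality give $\mathbb E|\xi|\ge\sigma/9$, so $\mathbb E\xi_+\ge\sigma/18$. By Cauchy–Schwarz, $\Pr[\xi\ge\sigma/36]\ge1/36^2$. Since $|\langle\bar B,\Xi\rangle|\le\sigma/36$, the displayed quantity is nonnegative with probability at least $1/36^2$.

Map each matrix $X$ to $(\langle C,X\rangle,\mathcal A(X))\in\mathbb R^{m+1}$. We have shown that every closed halfspace containing the image of $X^*$ contains the image of $xx^\top$ with constant probability. By Lemma 2.3(4), the image of $X^*$ is a convex combination of the images of $\widetilde O(m)$ samples $x_kx_k^\top$.

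We compute the samples by Corollary 3.9 and their images in one more pass. We then search a fine grid of convex weights, maximizing the objective subject to violation at most $3\epsilon/4$. ∎

### 3.3 Sketching the Barrier

**Lemma 3.4 (Barrier sketch).** *Suppose that:*

- *$E$ is an integer with $1\le E\le n/m$;*
- *$y$ is admissible and $\operatorname{gap}_\eta(y)\le\Delta$, where $10^{-4}\le\Delta\le2E$.*

*In $\widetilde O(n/(mE))$ passes and $\widetilde O(mnE)$ bits, we can compute a matrix $Z$ with $\widetilde O(mE)$ orthonormal columns, the product $S^{-1/2}Z$, a positive definite quadratic form $q$, and a linear form $T$. With $P=I-ZZ^\top$, the following hold with high probability:*

1. *$q(h^*)\le300\Delta$;*
2. *for all $h$, $\ \|PM(h)\|_F^2\le q(h)$ and $\|PM(h)\|^2\le q(h)/(32E)$;*
3. *for all $h$, $\ |T(h)-\operatorname{tr}(PM(h))|\le10^{-3}\sqrt{\Delta\, q(h)}$.*

*Proof.* **First Step: absorb the large eigenvalues.** Draw $O(\ell)$ independent standard Gaussian matrices $G$ of size $n\times(64E+1)$. Let $\mathcal U_1$ be spanned by the rounded columns of all the products $M(e_i)G$, for $i\in[m]$. Let $P_1$ project onto $\mathcal U_1^\perp$.

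An eigenvalue $\lambda>-1$ of $M(h^*)$ contributes $\omega(-\lambda/(1+\lambda))\ge\min\{\lambda^2,1\}/16$ to (2). So at most $16\Delta\le32E$ eigenvalues exceed $1$. Let $V$ hold their orthonormal eigenvectors, and let $M'=M(h^*)(I-VV^\top)$. The same bound gives $\|M'\|_F\le4\sqrt\Delta$.

For one matrix $G$, set $\Gamma=(V^\top G)^+V^\top$. Then $V^\top G\Gamma=V^\top$, and therefore
$$M(h^*)-M(h^*)G\Gamma=M'-M'G\Gamma .$$
Lemma 2.3(1) gives $\mathbb E\|\Gamma\|_F^2\le1$. Since $M'V=0$, the matrix $M'G$ is independent of $\Gamma$, so $\mathbb E\|M'G\Gamma\|_F^2\le\|M'\|_F^2$. With probability at least $1/2$, both $\|\Gamma\|_F\le2$ and $\|M'G\Gamma\|_F\le2\|M'\|_F$. With high probability this happens for some $G$.

The columns of $M(h^*)G=\sum_ih_i^*M(e_i)G$ lie in $\mathcal U_1$ up to negligible error. Hence $\|P_1M(h^*)\|_F\le12\sqrt\Delta$, up to negligible error.

**Second Step: the quadratic form.** Let
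$$N(h)=\|P_1M(h)\|_F^2+\theta\|h\|^2.$$
The first step and (2) give $N(h^*)\le150\Delta$. Apply Lemma 2.1 to the space $\{P_1M(h)\}$. The entries of the sketch are
$$(S^{-1/2}P_1u_k)^\top A_i\,(S^{-1/2}v_k).$$
After adding $\theta\|h\|^2$ and rescaling, we obtain a stored form $q$ with $N\le q\le2N$. This proves (1).

**Third Step: control the spectral norm for every step.** Let $h_1,\dots,h_m$ be an orthonormal basis for $q$. Put $K_a=P_1M(h_a)$, $\Sigma_a=K_aK_a^\top$ and $\Sigma=\sum_a\Sigma_a$. Then $\operatorname{tr}\Sigma_a\le1$.

For each $a$, draw $t$ independent vectors $z=K_ag$ with $g$ standard Gaussian. Let $Z$ be an orthonormal basis for the span of $\mathcal U_1$ and all these vectors, rounded. Since $P=PP_1$, the Frobenius bound in (2) holds.

For $z=K_ag$ we have $\mathbb E(zz^\top)^2=\operatorname{tr}(\Sigma_a)\Sigma_a+2\Sigma_a^2\preceq3\Sigma_a$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
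$$\log\mathbb Ee^{-zz^\top/3}\preceq-\Sigma_a/6.$$
Lemma 2.3(2) now gives $\mathbb E\operatorname{tr}\exp(t\Sigma/6-\sum_zzz^\top/3)\le n$. By Markov's inequality, with high probability
$$t\Sigma\preceq2\sum_zzz^\top+O(\ell)\,I .$$
A unit vector $x$ in the range of $P$ is orthogonal to every $z$, up to negligible error. For a suitable $t=O(E\ell)$, it therefore has $x^\top\Sigma x\le1/(32E)$. For $h=\sum_a\alpha_ah_a$,
$$\|M(h)x\|^2=\Big\|\sum_a\alpha_aK_a^\top x\Big\|^2\le\|\alpha\|^2\,x^\top\Sigma x\le\frac{q(h)}{32E}.$$
This proves (2).

**Fourth Step: the linear form.** Let $T(h)$ be the average of $g^\top PM(h)Pg$ over $\widetilde O(m)$ fresh Gaussian vectors. Since $\|PM(h_a)P\|_F\le1$, Lemma 2.3(3) makes the error at each $h_a$ at most $10^{-5}/\sqrt m$. By Cauchy–Schwarz, the error at any $h$ is at most $10^{-5}\sqrt{q(h)}$. This proves (3).

**Cost.** The construction applies $S^{-1/2}$ a constant number of times to batches of $\widetilde O(mE)$ vectors, and makes $O(1)$ other passes. We use Corollary 3.9 with $w=mE$. ∎

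The next lemma shows why these properties are enough to approximate the barrier. It places no upper bound on $Z^\top MZ$.

**Lemma 3.5.** *Let $M$ be symmetric, let $Z$ have orthonormal columns, and let $P=I-ZZ^\top$. Define*
$$D=-\log\det(I+M)+\log\det(I+Z^\top MZ)+\operatorname{tr}(PM).$$

- *If $I+M\succ0$, then $D\ge0$.*
- *If $Z^\top MZ\succeq-I/2$ and $\|PM\|\le1/4$, then $I+M\succ0$ and $D\le3\|PM\|_F^2$.*

*Proof.* Write $M$ in blocks along the range of $Z$ and its complement. Let $J=M_{21}(I+M_{11})^{-1}M_{12}\succeq0$. The Schur complement formula gives
$$D=\operatorname{tr}J+\operatorname{tr}\omega(M_{22}-J),$$
which proves the first claim.

Under the second hypothesis, $\|J\|\le1/8$ and $\|M_{22}-J\|\le3/8$, so $I+M\succ0$. Moreover $\operatorname{tr}J\le2\|M_{21}\|_F^2$ and $\|J\|_F^2\le\|M_{21}\|_F^2/4$. Thus
$$D\le\operatorname{tr}J+2\|M_{22}\|_F^2+2\|J\|_F^2\le3\|PM\|_F^2.\qquad∎$$

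### 3.4 Reducing the Gap

The following path-following bound is due to Dvurechensky and Nesterov [DN18]. We include a proof because we need approximate Hessians and bounded precision.

**Lemma 3.6.** *Suppose that:*

- *$\Phi(h)=p(h)-\log\det(I+B(h))$, where $B$ is a linear map into symmetric $r\times r$ matrices with $r\le n$;*
- *$p$ is quadratic with $\nabla^2p\succeq2^{-O(\ell)}I$, and all coefficients of $p$ and $B$ are moderate;*
- *$\Phi(0)-\min\Phi\le\Delta'$.*

*Then $\widetilde O(1+\sqrt{\Delta'})$ steps of the kind in Lemma 2.2 minimize $\Phi$ to negligible error. At every iterate, $h$ and $(I+B(h))^{-1}$ are moderate.*

*Proof.* Let $g=\nabla\Phi(0)$. For $t\in[0,1]$, let $h_t$ minimize $\Phi_t(h)=\Phi(h)-t\,g^\top h$, so that $h_1=0$. Strong convexity makes $h_t$ moderate. Stationarity in the direction $h_t$ gives
$$\operatorname{tr}(I+B(h_t))^{-1}=r-(\nabla p(h_t)-tg)^\top h_t,$$
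so this inverse is moderate too.

Let $\lambda_t=\|g\|_{\nabla^2\Phi(h_t)^{-1}}$. Differentiating $\nabla\Phi(h_t)=tg$ gives $\frac d{dt}\Phi(h_t)=t\lambda_t^2$. Hence $\int_0^1t\lambda_t^2\,dt\le\Delta'$. Since $\lambda_t$ is moderate, for some $t_0=2^{-O(\ell)}$ Cauchy–Schwarz gives
$$\int_0^1\lambda_t\,dt\le1+\sqrt{\Delta'\ln(1/t_0)}.\tag{3}$$

Starting at $t=1$, maintain a point $h$ at which $\Phi_t$ has decrement at most $1/20$. Put $\lambda=\|g\|_{\widetilde H^{-1}}$ and $t'=\max\{0,\,t-1/(25\lambda)\}$. For all $u\in[t',t]$, the decrement of $\Phi_u$ at $h$ is at most $1/10$. By Lemma 2.2, one step restores the invariant at $t'$, the iterates stay well conditioned, and $\lambda_u\ge\lambda/2$ on $[t',t]$.

Every step except the last thus uses up at least $1/50$ of the integral (3). At $t=0$, another $O(\ell)$ steps make the error negligible. ∎

**Lemma 3.7 (Refine).** *Under the conditions of Lemma 3.4, Refine returns, with high probability, an admissible point with gap at most $(1-10^{-5})\Delta$. It uses $\widetilde O(n/(mE)+\sqrt E)$ passes and $\widetilde O(mnE)$ bits.*

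*Proof.* Let $\psi$ be the quadratic part of $F_\eta$. Define $f(h)=F_\eta(y+h)-F_\eta(y)\ge-\Delta$ and
$$f_0(h)=\psi(y+h)-\psi(y)-\log\det(I+Z^\top M(h)Z)-\operatorname{tr}(PM(h)).$$
Let $\widehat f_0$ be $f_0$ with $T(h)$ in place of $\operatorname{tr}(PM(h))$. Both functions are convex and vanish at $0$. Our model is
$$\Phi(h)=\widehat f_0(h)+q(h).\tag{4}$$

**The model has a small gap.** Lemma 3.5 gives $f_0\le f$. Now let $h$ be in the domain of $f_0$, and suppose that $0<c\le1/2$ and $c^2q(h)\le\Delta$. Then $Z^\top M(ch)Z\succeq-I/2$. Lemma 3.4(2) and $\Delta\le2E$ give $\|PM(ch)\|\le1/4$. So Lemma 3.5 and convexity yield
$$f(ch)\le cf_0(h)+3c^2q(h).\tag{5}$$
Take $c=\min\{1/2,\sqrt{\Delta/q(h)}\}$ and use $f\ge-\Delta$. This gives $f_0(h)\ge-4\Delta/c\ge-8\Delta-4\sqrt{\Delta q(h)}$. By Lemma 3.4(3),
$$\Phi(h)\ge q(h)-5\sqrt{\Delta q(h)}-8\Delta\ge-15\Delta.\tag{6}$$
Lemma 3.6 therefore finds $\widehat h$ with $\Phi(\widehat h)\le\min\Phi+10^{-5}\Delta$ in $\widetilde O(\sqrt E)$ steps.

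**The model step makes progress.** Since $\min\Phi\le0$, inequality (6) forces $q(\widehat h)\le40\Delta$. So (5) applies with $c=1/7$. Using $10^{-3}\sqrt{\Delta q}\le q/2+10^{-6}\Delta$, we get
$$f(\widehat h/7)\le\tfrac17\big(\Phi(\widehat h)+10^{-6}\Delta\big)\le\tfrac17\big(\min\Phi+1.1\cdot10^{-5}\Delta\big).\tag{7}$$
If the old gap is below $\Delta/2$, then (7) shows that the new gap is below $0.6\Delta$.

Otherwise $f_0(h^*)\le f(h^*)\le-\Delta/2$. Parts (1) and (3) of Lemma 3.4 give $\widehat f_0(h^*)\le-0.48\Delta$, and so
$$\min\Phi\le\Phi(10^{-3}h^*)\le-4.8\cdot10^{-4}\Delta+3\cdot10^{-4}\Delta.$$
By (7), the gap drops by at least $2\cdot10^{-5}\Delta$.

Mixing with $y^0$ makes the slack at least $\zeta S(y^0)\succeq\zeta I$. By convexity it adds at most $\zeta\operatorname{gap}_\eta(y^0)$ to the gap. This term and the rounding error together are below $10^{-5}\Delta$.

**Cost.** With the stored matrix $W=S^{-1/2}Z$, we have $B(h)=Z^\top M(h)Z=W^\top A(h)W$. One pass computes this matrix, and it fits in memory.

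Let $W'=W(I+B(h))^{-1/2}$. The gradient of $\Phi$ requires the numbers $\operatorname{tr}(W'^\top A_iW')$. The log-determinant part of the Hessian is the Gram matrix of the matrices $W'^\top A_iW'$. Lemma 2.1 approximates it from the numbers $(W'u_k)^\top A_i(W'v_k)$. So each Newton step takes $O(1)$ passes and needs no further solve with $S$. ∎

### 3.5 Applying the Inverse Slack Matrix

Notation in this subsection is local.

**Lemma 3.8.** *Suppose that:*

- *$A\in\mathbb Z^{d\times d}$ is symmetric and $2^{-\ell}I\preceq A\preceq2^\ell I$;*
- *$1\le w\le d\le2^\ell$, and we are given $w$ vectors $v\in\mathbb Z^d$ of norm at most $2^\ell$.*

*With high probability, we can compute every $A^{-1}v$ within $2^{-\ell}$ using $\widetilde O(dw)$ bits and $\widetilde O(d/w)$ rounds. Each round multiplies $A$ by $O(w)$ integer vectors with $O(\ell)$-bit entries.*

*Proof.* Set
$$Q=2^{10\ell},\quad K=I+QA,\quad B=Q^{\lceil20d/w\rceil},\quad T=BQ^5,\quad N=B^3Q^{10},\quad\delta=\frac1{BQ}.$$
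The group $\mathcal G=\mathbb Z^d/K\mathbb Z^d$ has odd order $\det K\le Q^{2d}$.

Call a vector *random* if it is uniform in $\{0,\dots,Q^3-1\}^d$. Each class of $\mathcal G$ has a representative in $K[0,1)^d$, whose $\ell_1$ norm is at most $d\|K\|\le Q^2$. Shifting a random vector by such a representative changes its law by at most $1/Q$ in total variation. Averaging over representatives shows that its class is within $1/Q$ of uniform. We treat these classes as uniform and add the error at the end.

We first handle one vector $v$. Draw random vectors $r_0,\dots,r_w$ and let
$$W=[\,Tv+r_0,\ r_1,\ \dots,\ r_w\,].$$
A *candidate* is a vector $c=(c_0,\dots,c_w)\in\mathbb Z^{w+1}$ with $\|c\|_\infty\le B$. It is a *relation* if $Wc=0$ in $\mathcal G$.

**First Step: a useful relation exists.** Let $\mathcal F$ be the set of indices at which every relation vanishes. The combinations of the columns in $\mathcal F$ with coefficients in $\{0,\dots,B\}$ are distinct in $\mathcal G$. Thus $B^{|\mathcal F|}\le Q^{2d}$, and $|\mathcal F|\le w/10$. The classes of the columns are exchangeable. So with probability at least $0.9$, some relation has $c_0\ne0$.

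**Second Step: lifting.** Write $W=\sum_jQ^jW_j$, where $W_0$ holds the $r_i$ and $W_{\log_QT}$ holds $v$. Starting from $Y_0=0$, compute
$$Z_j=(Y_j+W_j)\bmod Q,\qquad Y_{j+1}=(Y_j+W_j-KZ_j)/Q .$$
The division is exact because $K\equiv I\pmod Q$, and all entries stay bounded by $Q^{O(1)}$. After $L=\log_QN=O(d/w)$ rounds, $Z=\sum_{j<L}Q^jZ_j$ satisfies
$$KZ=W-NY_L.$$
We do not store $Z$. We accumulate only $U^\top Z$, where $U$ has $w+6$ independent random columns.

**Third Step: recognizing relations.** Accept a candidate $c$ if every entry of $U^\top Zc/N$ is within $\delta$ of an integer. For each column $u$ of $U$,
$$u^\top Zc/N=u^\top K^{-1}Wc/N-u^\top K^{-1}Y_Lc,$$
and the first term has absolute value at most $B^2Q^9/N=\delta$.

Let $g$ be the class of $Y_Lc$. Then $Ng$ is the class of $Wc$. Since $|\mathcal G|$ is odd, $c$ is a relation exactly when $g=0$. In particular, every relation is accepted.

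Conversely, $\chi_u(g)=u^\top K^{-1}g\bmod1$ is a uniformly random character of $\mathcal G$. If $g$ has order $t$, then $\chi_u(g)$ is a uniform multiple of $1/t$. Acceptance puts all $w+6$ of these values within $2\delta$ of $0$. There are two ways to accept with $g\ne0$.

- *The order satisfies $t\ge1/(2\delta)$.* Each value is that close to $0$ with probability at most $6\delta$. A union bound over candidates gives $(2B+1)^{w+1}(6\delta)^{w+6}\le0.01$.
- *The order satisfies $1<t<1/(2\delta)$.* Then all the characters vanish on $g$, and hence on an element of some prime order $\pi$ in the subgroup generated by the columns of $Y_L$. That subgroup has at most $\pi^{w+1}$ elements of order $\pi$. So the probability is at most $\sum_\pi\pi^{-5}\le0.04$.

The total variation errors add up to at most $(2w+7)/Q\le0.02$. Hence, with probability above $1/2$, exhaustive search for an accepted candidate with $c_0\neq0$ returns a relation.

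**Fourth Step: reading off the solution.** The vector $z=K^{-1}Wc$ is integral, and
$$x:=\frac{Qz}{c_0T}=(A+I/Q)^{-1}\Big(v+\frac{\sum_ic_ir_i}{c_0T}\Big).$$
The perturbation of $v$ has norm at most $1/Q$. So $\|x-A^{-1}v\|\le(2^\ell+2^{3\ell})/Q$, and in particular $\|z\|_\infty\le|c_0|T$.

Choose $a$ with $Q^a\le|c_0|T<Q^{a+1}$. Expanding $c$ in signed base-$Q$ digits writes $Wc$ as $\sum_jQ^jW'_j$. Each $W'_j$ has entries bounded by $Q^{O(1)}$ and can be generated from stored data. Lift this vector for $a+2$ rounds, keeping only the last four digits of $z\bmod Q^{a+2}$. These determine each entry of $z$ within $Q^{a-2}$, and so each entry of $x$ within $1/Q$. The total error is at most $2^{-6\ell}$.

**All right-hand sides.** The $w$ vectors $v$ share $r_1,\dots,r_w$ and $U$, so we lift $2w$ columns together. The projections and relations consist of $O(w^2)$ integers with $O(\ell d/w)$ bits each.

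One more round tests whether each residual is at most $2^{-2\ell}$, which certifies error at most $2^{-\ell}$. After $O(\ell)$ independent repetitions, every vector has passed with high probability. ∎

**Corollary 3.9.** *For admissible $y$ and $1\le w\le n$, we can apply $S(y)^{-1/2}$ to $\widetilde O(w)$ moderate vectors in $\widetilde O(n/w)$ passes and $\widetilde O(nw)$ bits. The error and the failure probability are negligible.*

*Proof.* Poisson summation for the function $\operatorname{sech}$ gives, for $\lambda>0$ and $0<\alpha\le1$,
$$\frac{2\alpha}\pi\sum_{j\in\mathbb Z}\frac{e^{j\alpha}}{\lambda+e^{2j\alpha}}=\lambda^{-1/2}\big(1+O(e^{-\pi^2/\alpha})\big).$$
On the spectrum of $S(y)$, taking $\alpha=\Theta(1/\ell)$ and $|j|=O(\ell^2)$ leaves negligible error. Round the shifts, clear denominators, and apply Lemma 3.8 to each $S(y)+e^{2j\alpha}I$, with $O(\ell)$ in place of $\ell$. Each round takes one pass. ∎

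### 3.6 Few Constraints

Here we combine shift-and-invert, as in [GHJ+16], with the center-of-gravity method.

**Lemma 3.10.** *For $m\le n$ and $1\le k\le n$, an instance can be solved with high probability in $\widetilde O(mk)$ passes and $\widetilde O(n^2/k+mn)$ bits. The factor $Y$ has $\widetilde O(m)$ columns.*

*Proof.* **First Step: top eigenvectors.** Let $K=C-A(y)$, where $y$ has $O(\ell)$-bit entries, and fix a target error $\delta'=2^{-O(\ell)}$. Maintain a dyadic shift $\sigma$ with $\gamma=\sigma-\lambda_{\max}(K)>0$, starting from a moderate $\sigma\ge\|K\|+1$.

For a Gaussian $g$ and a large enough $j=O(\ell)$, compute $x=(\sigma I-K)^{-j}g$. We use Lemma 3.8 with $w=\lceil n/k\rceil$ and $O(\ell^2)$ bits of precision. With high probability, $g$ has overlap at least $2^{-O(\ell)}$ with a top eigenvector of $K$. Relative to that component, the eigenvalues of $\sigma I-K$ above $2\gamma$ are damped by $2^{-j}$. So the Rayleigh quotient $r$ of $\sigma I-K$ at $x$ lies in $[\gamma,3\gamma]$.

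If $r\le\delta'$, return $x$, whose Rayleigh quotient for $K$ is at least $\lambda_{\max}(K)-\delta'$. Otherwise decrease $\sigma$ by an amount in $[r/8,r/6]$. The new value of $\gamma$ lies in $[\gamma/2,7\gamma/8]$ and is at least $\delta'/6$. Hence $O(\ell)$ repetitions suffice.

**Second Step: cutting planes.** Let $\delta=\epsilon/8$ and choose a moderate $\rho\ge2(4\tau\|C\|+1)/\epsilon$. For a query $y_t\in[-\rho,\rho]^m$, scale the eigenvector to a stored vector $x_t$ with $\|x_t\|^2=\tau$, up to negligible error. Define
$$f_t(y)=x_t^\top Cx_t+y^\top\big(b-\mathcal A(x_tx_t^\top)\big).$$
Every feasible matrix has trace $\tau$, so $f_t(y_t)\ge\mathrm{OPT}-\delta$ for small $\delta'$. Let $L\ge1$ be a moderate bound on all $\|\nabla f_t\|_1$.

Keep the part of the box on which $f_j(y)\le f_j(y_j)-\delta$ for all earlier $j$. Query its centroid, computed within $\delta/L$ in each coordinate. The new halfspace does not contain the true centroid in its interior. By Grünbaum's inequality [Grü60], it retains at most a $1-1/e$ fraction of the volume.

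After $O(m\ell)$ queries the volume is below $(\delta/L)^m$. Until that happens, enumerating a grid of spacing $2^{-O(m\ell)}$ gives the centroid accurately in $O(m^2\ell)$ bits. Afterwards the choice of queries is irrelevant.

Every point $y$ of the box is now within $\delta/L$, coordinatewise, of a discarded point. Therefore $\max_tf_t(y)\ge\mathrm{OPT}-3\delta$. By the minimax theorem, some convex combination $\widehat X$ of the matrices $x_tx_t^\top$ has
$$\langle C,\widehat X\rangle-\rho\|\mathcal A(\widehat X)-b\|_1\ge\mathrm{OPT}-3\delta.$$
A grid search over the weights loses at most another $\delta$. Both $|\langle C,\widehat X\rangle|$ and $|\mathrm{OPT}|$ are at most $2\tau\|C\|$, so the result is an $\epsilon$-solution. ∎

### 3.7 Many Constraints

*Proof of Theorem 1.4.* Follow the schedule of Algorithm 1 with $E=n$, which has $O(\ell)$ phases. In each phase, apply Lemma 3.6 directly to $h\mapsto F_\eta(y+h)-F_\eta(y)$. Take the full step, mix with $y^0$ and round. By Lemma 3.2, this uses $\widetilde O(\sqrt n)$ Newton steps in total.

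We can now store $n\times n$ matrices, so each gradient takes $O(1)$ passes. Lemma 2.1 gives an approximate Hessian $\theta I+\mathsf B\mathsf B^\top$, where $\mathsf B$ has $m$ rows and $\widetilde O(m)$ columns. Its $i$-th row is a deterministic function of $A_i$, the stored $S^{-1/2}$ and the description of the sketch. We regenerate that row, with the same rounding, whenever $A_i$ arrives.

Two passes therefore multiply this fixed matrix by $w$ vectors in $\widetilde O(mw+n^2)$ bits. Lemma 3.8 with $w=\min\{m,\lfloor s/m\rfloor\}$ solves each Newton system in $\widetilde O(1+m^2/s)$ passes.

We omit the mixing in the last phase, so the final gap is negligible. By (2), $Y=(\eta S)^{-1/2}$ has $YY^\top$ negligibly far from the $(\epsilon/2)$-solution $X^*$ in the proof of Lemma 3.3. ∎

## 4 Lower Bound

### 4.1 Main Result

**Theorem 4.1 (Formal version of Theorem 1.3).** *Let $3\le m\le\binom n2$ and $\epsilon=n^{-6}$. There is a family of instances of Definition 1.1, with $\ell=O(\log n)$, that has the following property. Suppose a $p$-pass algorithm keeps $s$ bits between consecutive matrices. Suppose that on each instance, with probability at least $2/3$, it reports $\langle C,\widehat X\rangle$ for some $\epsilon$-solution $\widehat X$. Then $ps=\Omega((m^2+n^2)/\log n)$.*

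*Proof.* Alice holds $U$ and Bob holds $V$, two independent Haar-random $d\times d$ unitary matrices. Put $r=1-1/d$ and
$$a(W)=\operatorname{Re}\,[(I-rW)^{-1}]_{11}\in[-d,d].$$
The players represent $rU$ and $V$ as real $2d\times2d$ matrices. They round the entries to multiples of $d^{-10}$, obtaining $\widetilde U$ and $\widetilde V$. For large $d$ we have $\|\widetilde U\widetilde V\|\le1-1/(2d)$. So $x^*=(I-\widetilde U\widetilde V)^{-1}e_1$ satisfies $\|x^*\|\le2d$ and $x_1^*=a(UV)+O(d^{-7})$.

For $z=(z_0,x,w)\in\mathbb R^{1+4d}$ define
$$L_1z=x-\widetilde Uw-z_0e_1,\qquad L_2z=w-\widetilde Vx.$$
Alice knows $L_1$ and Bob knows $L_2$. Since $(I-\widetilde U\widetilde V)(x-z_0x^*)=L_1z+\widetilde UL_2z$,
$$\|x-z_0x^*\|\le2d\,(\|L_1z\|+\|L_2z\|).\tag{8}$$

**The case $m<n$.** Take $d=\lfloor(n-1)/4\rfloor$, and append any unused coordinates to the output of $L_2$. Use the objective $2X_{01}$ and the constraints
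$$\langle L_1^\top L_1,X\rangle=0,\qquad\langle L_2^\top L_2,X\rangle=0,\qquad X_{00}=1.$$
There is exactly one feasible matrix, and its norm is $O(d^2)$. Write an $\epsilon$-solution as $\widehat X=\sum_zzz^\top$. By (8), $\sum_z\|x-z_0x^*\|^2=O(d^2\epsilon)$. Cauchy–Schwarz then gives $\widehat X_{01}=x_1^*+O(d\sqrt\epsilon)$.

**The case $m\ge n$.** Take $d=\lfloor(m-1)/4\rfloor$. Let $(x,w)$ be $4d$ distinct entries of $X$ above the diagonal, and fix $z_0=1$. Impose the $4d$ equations $L_1z=0$ and $L_2z=0$, together with $\operatorname{tr}X=10nd$. Use the objective $2x_1$. The program is bounded, and it has a feasible matrix with all diagonal entries equal to $10d$. By (8), an $\epsilon$-solution has $x_1=x_1^*+O(d^{3/2}\epsilon)$.

In both cases we clear denominators and repeat a constraint until there are $m$. The data are polynomially bounded, and the reported value determines $a(UV)$ within $o(1/d)$.

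The players simulate the algorithm with $O(ps)$ bits of communication. They run it $O(\log d)$ times and announce the median estimate, clipped to $[-d,d]$ and rounded to $O(\log d)$ bits. This fails with probability at most $d^{-5}$, so its root mean square error is at most $1/(4d)$. Some fixing of the random bits preserves this bound. Lemma 4.2 gives $ps\log d=\Omega(d^2)$. ∎

### 4.2 Correlation with a Character

Let $d\ge120$ and $j=\lfloor d/60\rfloor$. Write $\wedge^jW$ for the matrix of $j\times j$ minors of $W$, and let $\chi(W)=\operatorname{tr}\wedge^jW$.

**Lemma 4.2.** *Suppose the transcript of a deterministic $c$-bit protocol determines a value $\widehat a\in[-d,d]$ with $\|\widehat a-a(UV)\|_{L^2}\le1/(4d)$. Then $c\ge j\,(2j-\log_2(5d^2))$.*

*Proof.* We use two classical facts about Schur functions $s_\lambda$ (see [DS94]). They are orthonormal under Haar measure, and
$$\operatorname{tr}W^j=\sum_{k=0}^{j-1}(-1)^ks_{(j-k,1^k)}(W).$$
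Since $\chi=s_{(1^j)}$, we get $\mathbb E|\chi|^2=1$ and $\mathbb E[\operatorname{tr}(W^j)\,\overline{\chi(W)}]=(-1)^{j-1}$.

Expand $a(W)$ in powers of $W$ and $\overline W$. In $\mathbb E[a\bar\chi]$, conjugation invariance replaces the $(1,1)$ entry by the trace divided by $d$. Invariance under $W\mapsto e^{i\varphi}W$ removes every term except $W^j$. Hence $|\mathbb E[a\bar\chi]|=r^j/(2d)\ge0.49/d$. By Cauchy–Schwarz,
$$\big|\mathbb E[\widehat a\,\overline{\chi(UV)}]\big|\ge1/(5d).\tag{9}$$

Let $\mathcal S$ be a set of unitaries with measure $\alpha$. Lemma 4.3 and Hölder's inequality give $\|\mathbb E[1_{\mathcal S}(U)\wedge^jU]\|_F\le2^{-j}\alpha^{1-1/j}$. Since $\chi(UV)=\operatorname{tr}(\wedge^jU\cdot\wedge^jV)$, every rectangle $\mathcal R$ satisfies
$$|\mathbb E[1_{\mathcal R}\,\chi(UV)]|\le4^{-j}\Pr[\mathcal R]^{1-1/j}.$$
The protocol partitions the inputs into at most $2^c$ rectangles on which $\widehat a$ is constant. By concavity, the left side of (9) is at most $d\,4^{-j}2^{c/j}$. Rearranging proves the lemma. ∎

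**Lemma 4.3.** *For a Haar-random unitary $U$ and any complex coefficients $\Xi_{I,J}$ with $|I|=|J|=j$,*
$$\Big\|\sum_{I,J}\Xi_{I,J}\det U_{I,J}\Big\|_{L^j}\le2^{-j}\|\Xi\|_F.$$

*Proof.* **First Step: a Gaussian moment bound.** For a vector $x$, a linear map $T$ and a standard real Gaussian $g$, let $\varphi(t)=\mathbb E\|x+\sqrt t\,Tg\|^j$. The heat equation and Jensen's inequality give
$$\varphi'\le\tfrac j2\big(\|T\|_F^2+(j-2)\|T\|^2\big)\,\varphi^{1-2/j}.$$
Integrating,
$$\big(\mathbb E\|x+Tg\|^j\big)^{2/j}\le\|x\|^2+\|T\|_F^2+j\|T\|^2.\tag{10}$$
Separating real and imaginary parts gives the same bound for a standard complex Gaussian.

**Second Step: Gaussian minors.** Let $G$ have independent standard complex Gaussian columns $g_1,\dots,g_d$. Consider a family $\xi=(\xi_J)$ indexed by the sets $J\subseteq[k]$ with $|J|\le j$, where $\xi_J$ is an alternating $|J|$-linear form on $\mathbb C^d$. Let $\|\xi_J\|$ be the Euclidean norm of its coefficients in the basis of minors, and put
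$$\|\xi\|^2=\sum_J(2j)^{|J|}\|\xi_J\|^2 .$$
We claim that $\sum_J\xi_J(g_i:i\in J)$ has $L^j$ norm at most $\|\xi\|$. This is clear for $k=0$.

For $k\ge1$, substituting $g_k$ gives the family $\xi'_J=\xi_J+\xi_{J\cup\{k\}}(\cdot,g_k)$ on $[k-1]$, where missing terms are zero. Write this as $\xi'=x+Tg_k$. For an alternating form $\beta$ of degree $t$, the contraction $g\mapsto\beta(\cdot,g)$ has operator norm at most $\|\beta\|$ and Frobenius norm $\sqrt t\,\|\beta\|$. So with
$$\sigma=\sum_{J\subseteq[k-1]}(2j)^{|J|}\|\xi_{J\cup\{k\}}\|^2,$$
we have $\|T\|^2\le\sigma$ and $\|T\|_F^2\le j\sigma$. By (10),
$$\big(\mathbb E\|\xi'\|^j\big)^{2/j}\le\|x\|^2+2j\sigma=\|\xi\|^2.$$
The claim follows by conditioning on $g_k$ and using induction. In particular,
$$\Big\|\sum_{I,J}\Xi_{I,J}\det G_{I,J}\Big\|_{L^j}\le(2j)^{j/2}\|\Xi\|_F.\tag{11}$$

**Third Step: from Gaussian to unitary.** In the polar decomposition $G=UH$, the matrix $U$ is Haar-random and independent of $H$. The law of $H$ is invariant under unitary conjugation. By Schur's lemma, $\mathbb E\wedge^jH=\kappa I$ for a scalar $\kappa$, so $\mathbb E[\wedge^jG\mid U]=\kappa\wedge^jU$.

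The variable $|\det G|^2$ is a product of independent Gamma variables of shapes $1,\dots,d$. The logarithm of the $i$-th has mean at least $\ln i-1$. Thus $\mathbb E\ln|\det G|^2\ge d\ln d-2d$. Applying the AM–GM inequality to the eigenvalues of $\wedge^jH$, and then Jensen's inequality,
$$\kappa\ge\mathbb E|\det G|^{j/d}\ge(d/e^2)^{j/2}.$$
Conditional expectation does not increase the $L^j$ norm. So (11) bounds the norm in the lemma by $(2je^2/d)^{j/2}\|\Xi\|_F\le2^{-j}\|\Xi\|_F$. ∎

## References

- [AKK+20] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.
- [Ber84] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett., 1984.
- [BSW26] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.
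- [Dix82] J. Dixon. Exact solution of linear equations using p-adic expansions. Numer. Math., 1982.
- [DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.
- [DN18] P. Dvurechensky, Y. Nesterov. Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, 2018.
- [DS94] P. Diaconis, M. Shahshahani. On the eigenvalues of random matrices. J. Appl. Probab., 1994.
- [EGG+06] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Solving sparse integer linear systems. arXiv:cs/0603082.
- [GHJ+16] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML 2016.
- [Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
- [HJS+22] B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. FOCS 2022.
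- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.
- [JKL+20] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song. A faster interior point method for semidefinite programming. FOCS 2020.
- [Kel26] J. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101.
- [LNY25] Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433.
- [MMMW21] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA 2021.
- [NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
- [SW12] X. Sun, C. Wang. Randomized communication complexity for linear algebra problems over finite fields. STACS 2012.
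- [SYZ23] Z. Song, M. Ye, L. Zhang. Streaming semidefinite programs: $O(\sqrt n)$ passes, small space and fast runtime. arXiv, September 2023.
- [SZ26] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [YTF+21] A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. SIAM J. Math. Data Sci., 2021.
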